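# What pairwise sector conditions with auxiliary neurons can certify: an exact characterization for recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability conditions for discrete-time recurrent neural networks with sigmoidal activations are usually assembled from quadratic constraints involving at most two neuron inputs, and auxiliary nonlinearities can sharpen them. We determine the exact limit of this method when any finite number of auxiliary neurons is allowed. A strict quadratic inequality, posed globally or on a symmetric polyhedron, has such a certificate if and only if it holds, with a uniform margin, for the same network with states in every Jordan operator algebra with a trace. Symmetric matrices are the basic example of such an algebra. In particular, a global Lyapunov certificate exists if and only if these operator-valued networks are uniformly globally exponentially stable. The proof rests on a structure theorem showing that pairwise constraints force a Jordan product. No bound on the number of auxiliary neurons is given.

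## 1 Introduction

Recurrent neural networks (RNNs) are widely used as plant models in data-based control. Closed-loop stability is commonly established by replacing the activations with quadratic constraints and solving a linear matrix inequality (LMI). The available constraints include sector and slope bounds, their local versions (Yin et al., 2022), the inequalities behind the multipliers of Zames and Falb (1968), and the generalized sector condition for saturation (Gomes da Silva and Tarbouriech, 2005).

La Bella et al. (2024) derived regional conditions for RNNs with general sigmoids, and Ravasio et al. (2025) developed incremental versions. One of the conditions of La Bella et al. uses the auxiliary function $\mathrm{sat}(y)-\sigma(y)$. In effect, it adds a neuron that is absent from the plant and appears only in the certificate. This device can be repeated with other functions, other arguments and any number of layers. Each of the constraints just listed involves at most two scalar arguments. It is therefore natural to ask *which stability properties can be certified by two-argument constraints and arbitrary auxiliary neurons*.

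The closest earlier result is due to Kharitenko and Scherer (2024). They show that the O'Shea–Zames–Falb test is exact for an enlarged Lur'e system with multivariable nonlinearities. Their theorem concerns one family of multipliers and a whole class of nonlinearities. Kharitenko (2026) showed that this family is conservative for scalar nonlinearities, and that it does not even exhaust the two-argument constraints. Vahedi Noori et al. (2024) describe all quadratic constraints on a fixed set of ReLU neurons. Mao et al. (2024) study the effect of added neurons on polyhedral relaxations. None of these works determines the limit of the method above.

This paper answers the question by running the same network, with the same weights and activations, on noncommuting states. For example, each state may be a symmetric matrix, with the activation applied to eigenvalues. For the discrete-time sigmoidal RNNs of Section 2 we prove the following.

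- The best margin that can be certified for a quadratic inequality equals its worst-case margin over all Jordan operator algebras with a trace (Theorem 2).
- A global Lyapunov certificate exists exactly when these operator networks are uniformly globally exponentially stable, and the optimal rates agree (Theorem 3).
- On a symmetric polyhedron, the same equivalence holds for the strict decrease of a quadratic Lyapunov function and for finite-horizon gains (Theorem 4).

That certificates remain valid for operators is elementary. The converse is the main difficulty. When no certificate exists, duality gives a Hilbert space in which scalar functions act on vectors, but it gives no product of two vectors. Theorem 1 shows that a Jordan product must nevertheless exist, in any dimension.

The related characterizations known to us assume additional structure. Examples are homogeneity in the Koecher–Vinberg theorem (Faraut and Korányi, 1994), facial homogeneity (Bellissard and Iochum, 1978), and strong symmetry (Barnum and Hilgert, 2019). Alfsen and Shultz (1976) reduced the existence of the product to an identity between compressions. We use their reduction, and the new step is to prove that identity from pairwise constraints. We also adapt the generic position of two subspaces (Halmos, 1969) and the separation argument used for trace inequalities (Klep and Schweighofer, 2008).

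Section 2 defines certificates and operator networks. Section 3 proves the structure theorem, and Section 4 derives the stability conditions. Examples and conclusions follow in Sections 5 and 6.

*Notation:* The $i$-th row of $H$ is $H_{i,:}$. We write $\mathcal L(H)=\{x:\|Hx\|_\infty\le1\}$ and $\mathcal E(S)=\{x:x^\top S^{-1}x\le1\}$. The function $\mathrm{sat}_\eta$ clips to $[-\eta,\eta]$, with $\mathrm{sat}=\mathrm{sat}_1$ and $\mathrm{dz}(t)=t-\mathrm{sat}(t)$. The indicator of a set $I$ is $1_I$, and $t_\pm=\max(\pm t,0)$.

## 2 Problem statement

### 2.1 Plant model

Following La Bella et al. (2024), consider the plant $x^+=A_\circ x+B_uu+B_\sigma\sigma(C_\circ x+D_uu)$, with $x\in\mathbb R^n$, under the feedback $u=Kx$. The closed loop is

$$x^+=F(x)=Ax+Bq(Cx),\qquad q(y)=y-\sigma(y),\tag{1}$$

where $C=C_\circ+D_uK$, $A=A_\circ+B_uK+B_\sigma C$ and $B=-B_\sigma$.

**Assumption 1.** The map $\sigma$ acts componentwise. Each $\sigma_i:\mathbb R\to[-1,1]$ is nondecreasing and 1-Lipschitz, with $\sigma_i(0)=0$ and $\sigma_i'(0)=1$.

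### 2.2 Pair certificates

Let $\mathcal F$ be the set of Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ such that $\phi(t)/t$ has a limit $\phi_0$ as $t\to0$ and a limit $\phi_\infty$ as $|t|\to\infty$. It is closed under linear combinations and composition. It contains the identity, the saturations and, by Assumption 1, every $\sigma_i$.

A *signal* is a formal expression obtained from $x_1,\dots,x_n$ by finitely many linear combinations and operations $y\mapsto\phi[y]$, with $\phi\in\mathcal F$ and $\mathrm{id}[y]=y$. The remaining symbols $\phi[y]$ are the neurons, real or auxiliary. They are treated as linearly independent variables, as in an LMI.

A *form* is a homogeneous quadratic polynomial in signals. Substituting (1) for $x$ in a form $V$ gives a form $V^+$. Repeated substitution gives the vectors of signals $x(k)=F^k(x)$.

**Definition 1.** Take signals $y,z$ and finitely many $\phi^1,\dots,\phi^k,\chi^1,\dots,\chi^l\in\mathcal F$, and put
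$$\zeta(s,t)=\big(\phi^1(s),\dots,\phi^k(s),\chi^1(t),\dots,\chi^l(t)\big).$$
The form $\zeta[y,z]^\top\Pi\,\zeta[y,z]$ is a *pair constraint on* $\mathcal L(H)$ if $\zeta(s,t)^\top\Pi\,\zeta(s,t)\ge0$ for all real $s,t$. If $y=cH_{i,:}x$ for some $i$ and $c$, this is required only for $|s|\le|c|$, and likewise for $z$.

The cone of finite sums of pair constraints is denoted by $\mathcal C_H$. Its members are said to have a *pair certificate*. The global case is $H=0$.

Squares of signals are pair constraints. Hence, once finitely many signals and other constraints are selected, the search for a certificate is an LMI problem. The definition includes

$$q_i(y)\sigma_i(y),\qquad \mathrm{dz}(y)\big(\mathrm{sat}(y)+H_{i,:}x\big),$$

the slope constraints, and both the auxiliary and the narrowed sector conditions of La Bella et al. (2024). It also includes the inequality $\sigma_i(s)(s-t)\ge\int_t^s\sigma_i$ behind Popov and Zames–Falb multipliers, because $t^{-1}\int_0^t\sigma_i$ belongs to $\mathcal F$.

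### 2.3 Operator networks

A JB-algebra is a real Banach space with a commutative bilinear product satisfying
$$a\circ(a^2\circ b)=a^2\circ(a\circ b),\quad \|a\circ b\|_\infty\le\|a\|_\infty\|b\|_\infty,\quad \|a\|_\infty^2=\|a^2\|_\infty\le\|a^2+b^2\|_\infty .$$
A *tracial algebra* is a unital JB-algebra $\mathcal A$ with a linear functional $\tau$ such that $\tau(a^2)>0$ for $a\ne0$ and $\tau((a\circ b)\circ c)=\tau(a\circ(b\circ c))$. Examples are $\mathbb R$ and the symmetric matrices with $a\circ b=(ab+ba)/2$. The dimension may be infinite. We put $\|a\|^2=\tau(a^2)$.

Two standard facts are used (Hanche-Olsen and Størmer, 1984, Chapter 3). First, every element has a continuous functional calculus, which identifies the continuous functions on its spectrum with the closed unital subalgebra it generates. Second, $2a\circ(a\circ b^2)-a^2\circ b^2$ is a square. Taking its trace gives

$$\tau(a^2\circ b^2)\ge0.\tag{2}$$

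Through the functional calculus, each signal has a value in $\mathcal A$ at each $X\in\mathcal A^n$. In particular, (1) defines the *operator network* $X^+=F(X)$. A form $G=\sum_k y_kz_k$ has the real value $G(X)=\sum_k\tau(y_k(X)\circ z_k(X))$.

We write $\|X\|^2=\sum_i\|X_i\|^2$. We denote by $\mathcal L_{\rm op}(H)$ the class of all $X$, over all tracial algebras, with $\|H_{i,:}X\|_\infty\le1$ for every $i$. The next lemma is a version of Klein's trace inequality.

**Lemma 1.** *If $G\in\mathcal C_H$, then $G(X)\ge0$ for all $X\in\mathcal L_{\rm op}(H)$.*

**Proof of Lemma 1.** Consider one pair constraint, and let $a=y(X)$ and $b=z(X)$. Choose continuous partitions of unity $(\alpha_i)$ and $(\beta_j)$ on their spectra, with points $s_i,t_j$ in the respective supports. By (2), $w_{ij}=\tau(\alpha_i(a)\circ\beta_j(b))\ge0$. The row and column sums are $\tau(\alpha_i(a))$ and $\tau(\beta_j(b))$. As the supports shrink, the nonnegative sums $\sum w_{ij}\zeta(s_i,t_j)^\top\Pi\zeta(s_i,t_j)$ therefore converge to the value of the constraint. □

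## 3 Structure of pair spaces

This section studies the objects that will arise as obstructions to a certificate. All scalar functions applied to vectors are Borel and vanish at zero.

**Definition 2.** A *pair space* is a real Hilbert space $\mathcal H$ with the following data.

1. For each $y\in\mathcal H$, a measure $\mu_y$ on $\mathbb R\setminus\{0\}$ and a linear isometry $\phi\mapsto\phi(y)$ from $L^2(\mu_y)$ into $\mathcal H$ that sends the identity function to $y$.
2. For each $y,z\in\mathcal H$, a measure $\mu_{y,z}$ on $\mathbb R^2$, whose marginals agree with $\mu_y$ and $\mu_z$ away from zero, such that $\langle\phi(y),\chi(z)\rangle=\int\phi(s)\chi(t)\,d\mu_{y,z}$.

It follows that

$$\|\phi(y)-\chi(z)\|^2=\int(\phi(s)-\chi(t))^2\,d\mu_{y,z}.\tag{3}$$

Thus Lipschitz functions act as Lipschitz maps. The calculus also respects composition, since $\mu_{y,\phi(y)}$ is carried by the graph of $\phi$.

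We use the following terminology.

- A vector $y$ is *positive* if $\mu_y$ is carried by $(0,\infty)$. Positive vectors have nonnegative inner products.
- The number $\|y\|_\infty$ is the $\mu_y$-essential supremum of $|t|$, and $y$ is *bounded* if it is finite.
- A *projection* is a vector $e=1_I(y)$ with $\mu_y(I)<\infty$. We call it a spectral projection of $y$. Its *trace* is $\tau(e)=\|e\|^2$.
- Vectors $y,z$ are *disjoint* if $\langle|y|,|z|\rangle=0$. All functions of $y$ and $z$ are then disjoint too.
- For $a\ge0$, put $d_y(a)=\mu_y((a,\infty))$, and put $n_+(y)=d_y(0)$.

By (3),

$$d_y(a)\le n_+(z)+\|y-z\|^2/a^2,\qquad a>0.\tag{4}$$

### 3.1 Compressions and rank inequalities

**Lemma 2.** *In a pair space the following hold.*

*(a) For $b\ge0$, $d_y(b)=0$ if and only if $\langle y,g\rangle\le b\,\tau(g)$ for every projection $g$.*

*(b) If $y,z$ are disjoint, then $\phi(y+z)=\phi(y)+\phi(z)$ whenever the right side is defined.*

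*(c) If projections $g,e$ satisfy $\langle g,e\rangle=\tau(g)$, then $e-g$ is a projection.*

**Proof of Lemma 2.** (a) If $d_y(b)=0$, then $s\le b$ almost everywhere for $\mu_{y,g}$, and $\{t=1\}$ has mass $\tau(g)$. For the converse, take $g=1_{(b',\infty)}(y)$ with $b'>b$.

(b) Map $[2^j,2^{j+1})$ and its mirror image affinely onto the two halves of $[2^j,2^{j+1})$. With $\beta(0)=0$, this defines a Borel bijection $\beta:\mathbb R\to[0,\infty)$ such that $|t|/2\le\beta(t)\le2|t|$. Let $w=\beta(y)-\beta(z)$. Since $\beta(y)-w_+=\beta(z)-w_-$,
$$\|\beta(y)-w_+\|^2=-\langle\beta(y),w_-\rangle-\langle w_+,\beta(z)\rangle\le0.$$
Hence $y=\beta^{-1}(w_+)$ and $z=\beta^{-1}(w_-)$. These are functions of $w$ supported on opposite half-lines, which proves the claim.

(c) Let $w=e+g$, $g_1=(w-1)_+$ and $e_1=\min(w,1)$. Since $g-g_1=e_1-e$,
$$\|g-g_1\|^2=\big(\langle g,e_1\rangle-\tau(g)\big)+\big(\langle g_1,e\rangle-\langle g_1,e_1\rangle\big).$$
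The first bracket is nonpositive by (a). The second is nonpositive because $\langle g_1,e_1\rangle=\int(t-1)_+d\mu_w$. Thus $g=g_1$ and $e=e_1$ are nested indicator functions of $w$. □

By (a), the positive vectors form a closed convex cone. The bounded vectors form a dense subspace, on which $\|\cdot\|_\infty$ is a norm whose balls are closed in $\mathcal H$. We write $g\le e$ in case (c). This is equivalent to positivity of $e-g$.

A closed subspace that is stable under the calculus is again a pair space. Its orthogonal projector $P$ preserves positivity and does not increase $\|\cdot\|_\infty$. To see this, apply (a) to the spectral projections of $Py$.

The next two lemmas are counterparts of Weyl's perturbation inequality and Cauchy's interlacing theorem.

**Lemma 3.** *If $b\ge0$ and $d_z(b)=0$, then $d_{y+z}(a+b)\le d_y(a)$ for all $y$ and all $a\ge0$.*

**Proof of Lemma 3.** Let $a<a'<a''$. Let $\Phi$ be smooth and nondecreasing, equal to zero up to $a'$ and to one from $a''$ on. For $0\le j\le m$, put $y_j=y+jz/m$ and $\Phi_j(t)=\Phi(t-jb/m)$. Taylor's formula gives
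$$\Phi_{j+1}(t)-\Phi_j(s)\le\Phi_j'(s)(t-s-b/m)+c\,(t-s-b/m)^2\,1_{\{\max(s,t)>a'\}},$$
with $c$ independent of $j$ and $m$. Integrate against $\mu_{y_j,y_{j+1}}$. The first term on the right gives
$$\frac1m\Big(\langle\Phi_j'(y_j),z\rangle-b\int\Phi_j'\,d\mu_{y_j}\Big)\le0,$$
where the sign follows by integration against $\mu_{y_j,z}$. The second term gives $O(m^{-2})$, by (3) and Chebyshev's inequality.

Summing over $j$ and letting $m\to\infty$ yields $\int\Phi(t-b)\,d\mu_{y+z}\le\int\Phi\,d\mu_y\le d_y(a)$. Now let $a''\downarrow a$. □

**Lemma 4.** *For a projection $e$, the set $\mathcal N_e$ of vectors disjoint from $e$ is a closed subspace. Denote its orthogonal projector by $Q_e$. Let $b>0$, $\|y\|_\infty\le b$ and $M\ge4b$, and put*
$$w_M=y+Me,\qquad g_M=1_{(b,\infty)}(w_M),\qquad \ell_M=(t1_{[-b,b]})(w_M).$$
*Then $\tau(g_M)=\tau(e)$. As $M\to\infty$ through powers of two, $g_M\to e$ and $\ell_M\to Q_ey$. Moreover, for all bounded $y,z$,*

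$$n_+(Q_ey)\le n_+(y)\le n_+(Q_ey)+\tau(e),\tag{5}$$

$$n_+(y+z)\le n_+(y)+n_+(z).\tag{6}$$

**Proof of Lemma 4.** By Lemma 2(a), $\mu_{w_M}$ is carried by $[-b,M+b]$. Lemma 3 gives $d_{w_M}(b)\le\tau(e)$. It also gives $d_{w_M}(a)\ge\tau(e)$ for $0\le a<M-b$. Hence $\tau(g_M)=\tau(e)$.

Under $\mu_{w_M,e}$, the set $\{s\le b,\ t=1\}$ has mass $\tau(e)-\langle g_M,e\rangle=\frac12\|g_M-e\|^2$. Since $\int(s-Mt)^2d\mu_{w_M,e}=\|y\|^2$, we obtain $\|g_M-e\|=O(1/M)$.

Suppose that a bounded vector $z$ is disjoint from a projection $g$. By Lemma 2(b), the vector $|z|+\|z\|_\infty g$ is bounded by $\|z\|_\infty$. For any projection $h$, Lemma 2(a) then gives

$$\langle|z|,h\rangle\le\|z\|_\infty\big(\tau(h)-\langle g,h\rangle\big)\le\|z\|_\infty\|h-g\|^2.\tag{7}$$

Now $y-\ell_M=(w_M-\ell_M)-Me$, and $w_M-\ell_M$ is a function of $w_M$ lying between $0$ and $2Mg_M$. Therefore

$$|\langle z,y-\ell_M\rangle|\le2M\|z\|_\infty\big(\|g_M-g\|^2+\|e-g\|^2\big).\tag{8}$$

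Apply (8) with $(z,g)=(\ell_{M'},g_{M'})$ and $M'/M\in\{\frac12,1,2\}$. This gives
$$\|\ell_M-\ell_{2M}\|^2=\big\langle\ell_M-\ell_{2M},(y-\ell_{2M})-(y-\ell_M)\big\rangle=O(1/M).$$
So $\ell_M$ converges along powers of two to some $\ell$.

By (7), $\langle|\ell_M|,e\rangle\to0$, and hence $\ell\in\mathcal N_e$. By (8) with $g=e$, the vector $y-\ell$ is orthogonal to every bounded member of $\mathcal N_e$, and by truncation to all of $\mathcal N_e$. Thus the projector onto the closed span of $\mathcal N_e$ sends $y$ to $\ell\in\mathcal N_e$. Bounded vectors are dense and $\mathcal N_e$ is closed, so $\mathcal N_e$ equals that span.

By Lemma 3, $d_y(a)\le d_{w_M}(a)\le d_{\ell_M}(a)+\tau(e)$. Using (4), and letting first $M\to\infty$ and then $a\downarrow0$, gives the right inequality in (5).

For the left inequality, let $\ell_M^-$ be the vector constructed from $-y$. Then $-\ell_M^-\to Q_ey$, while $n_+(-\ell_M^-)=n_+(y-Me)\le n_+(y)$. Apply (4) again.

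To prove (6), assume $n_+(z)<\infty$ and take $e=1_{(0,\infty)}(z)$. Then $Q_ez=-z_-$. By (5) and Lemma 3,
$$n_+(y+z)\le n_+(Q_ey-z_-)+\tau(e)\le n_+(y)+n_+(z).\qquad\square$$

For a projection $r$, let $\mathcal M_r$ consist of the vectors all of whose spectral projections lie below $r$.

**Lemma 5.** *Each $\mathcal M_r$ is a closed subspace stable under the calculus. Any finite set of projections is contained in some $\mathcal M_r$.*

**Proof of Lemma 5.** Let $\mathcal M$ be the intersection of the spaces $\mathcal N_h$ over all projections $h$ orthogonal to $r$. It is a closed subspace, it is stable under the calculus, and it contains $\mathcal M_r$. We show that every projection $g\in\mathcal M$ lies below $r$, so that $\mathcal M=\mathcal M_r$.

Since $Q_rg=0$, (5) gives $\tau(g)\le\tau(r)$. This holds for every projection in $\mathcal M$. Hence $n_+(y)+n_+(-y)\le\tau(r)$ for all $y\in\mathcal M$.

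Take $y=\lambda r-g$ with $\lambda>1$. Lemma 3 gives $\tau(r)=d_{\lambda r}(1)\le n_+(y)$. Thus $y$ is positive, and $\lambda\langle r,g\rangle\ge\tau(g)$. Letting $\lambda\downarrow1$ proves $g\le r$.

Given projections $e_1,\dots,e_k$, let $w=\sum e_i$. By (6), $r=1_{(0,\infty)}(w)$ has finite trace. A projection orthogonal to $r$ is orthogonal to $w$, and hence to each $e_i$. Therefore $e_i\in\mathcal M_r$. □

### 3.2 Two projections

In this subsection we work in one of the spaces $\mathcal M_r$ and denote its largest projection by $\mathbf 1$. For a projection $e$, put $e'=\mathbf 1-e$. Then $\mathcal M_e=\mathcal N_{e'}$, and we denote the projector onto this space by $U_e$.

Every vector has a support, $\operatorname{supp}y=1_{\mathbb R\setminus\{0\}}(y)$. The largest projection below both $e$ and $g$ is $e\wedge g=(\operatorname{supp}(e'+g'))'$. We call $e,g$ *generic* if the four projections

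$$e\wedge g,\quad e\wedge g',\quad e'\wedge g,\quad e'\wedge g'\tag{9}$$

vanish. In that case $e+g$, $e+g'$, $e'+g$ and $e'+g'$ all have support $\mathbf 1$. Applying (6) to each of them gives

$$\tau(e)=\tau(g)=\tau(\mathbf 1)/2.\tag{10}$$

A projection $r$ *reduces* $y$ if $y\in\mathcal M_r\oplus\mathcal M_{r'}$. By Lemma 2(b), it then reduces every $\phi(y)$, and $U_r\phi(y)=\phi(U_ry)$. In particular, if $r$ reduces a projection $e$, then $e_r=U_re$ is a projection. In this case

$$U_ey=U_{e_r}y\qquad\text{for bounded }y\in\mathcal M_r.\tag{11}$$

Indeed, $y+Me'$ is the disjoint sum of $y+M(r-e_r)$ and $M$ times a projection. The vectors $\ell_M$ of Lemma 4 are therefore the same in the whole space and in $\mathcal M_r$.

**Lemma 6.** *Let $e,g$ be projections, $v=e-U_ge-U_{g'}e$ and $r=\operatorname{supp}v$. Then $r'$ is the sum of the four projections (9). The projection $r$ reduces $e$ and $g$, and $e_r,g_r$ are generic in $\mathcal M_r$.*

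**Proof of Lemma 6.** The projections (9) are mutually orthogonal. Let $h$ be the complement of their sum. The projection $e-e\wedge g-e\wedge g'$ lies below $h$, so $h$ reduces $e$. Likewise it reduces $g$, and $e_h,g_h$ are generic in $\mathcal M_h$.

The terms $e\wedge g$ and $e\wedge g'$ contribute nothing to $v$. By (11), we may therefore compute $v$ in $\mathcal M_h$. It remains to show that $\operatorname{supp}v=\mathbf 1$ when $e,g$ are generic.

The positive vector $U_ge$ has support $g$. Indeed, a projection below $g$ that is orthogonal to $U_ge$ is also orthogonal to $e$, and so lies below $g\wedge e'=0$. The same argument applies after replacing $e$ or $g$ by its complement. Hence
$$e-v=U_ge+U_{g'}e\qquad\text{and}\qquad e'+v=U_ge'+U_{g'}e'$$
are positive with support $\mathbf 1$. By (6), $n_+(-v)\ge\tau(e')$ and $n_+(v)\ge\tau(e)$. These bounds add up to $\tau(\mathbf 1)$. □

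The next identity is the key step.

**Lemma 7.** *For all projections $e,f$,*

$$U_ef'+U_{e'}f=U_fe'+U_{f'}e.\tag{12}$$

**Proof of Lemma 7.** By Lemma 6 and (11), the generic part and its complement can be treated separately. On the complement, both sides equal $e\wedge f'+e'\wedge f$. So assume that $e,f$ are generic.

Call a finite orthogonal decomposition $\mathbf 1=\sum r_i$ a *reducing partition* if every $r_i$ reduces $e$ and $f$. Write $e_i,f_i$ for their parts in $\mathcal M_{r_i}$. These are again generic, so both have trace $\tau(r_i)/2$.

*Step 1: for every $\epsilon>0$, there is a reducing partition such that $U_ef$ is within $\epsilon$ of $\operatorname{span}\{e_i\}$.*

Let $M\ge8$ be a power of two, and put
$$w=\mathbf 1+f+Me',\qquad p=1_{(0,2]}(w),\qquad \ell=(t1_{(0,2]})(w).$$
The vector $w$ is positive with support $\mathbf 1$. By Lemma 4, $p\to e$ and $\ell\to e+U_ef$ as $M\to\infty$. For every projection $h$ reducing $e$ and $f$, the same lemma in $\mathcal M_h$, together with (10), gives

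$$\tau(U_hp)=\tau(e_h)=\tau(h)/2.\tag{13}$$

Divide $(0,2]$ into intervals $I_1,\dots,I_k$ of length at most $\delta$, and put $p_i=1_{I_i}(w)$. The projection $p_1$ reduces $w$ and $\mathbf 1$, and therefore reduces $f-Me$. Consequently
$$f-U_{p_1}f-U_{p_1'}f=M\,(e-U_{p_1}e-U_{p_1'}e).$$
The two vectors have a common support $r_1$. By Lemma 6, $r_1$ reduces $e$, $f$ and $p_1$. The part of $p_1$ outside $r_1$ is
$$h=e\wedge p_1+e'\wedge p_1=f\wedge p_1+f'\wedge p_1 .$$
These expressions show that $h$ reduces $e$ and $f$. Since $h\le p$, (13) gives $\tau(h)=\tau(h)/2$, so $h=0$.

Thus $p_1\le r_1$, and (10) gives $\tau(p_1)=\tau(r_1)/2$. Comparison with (13) shows that $U_{r_1}p=p_1$. In particular, $p_2,\dots,p_k$ lie below $r_1'$.

Repeat the construction in $\mathcal M_{r_1'}$ with $p_2$, and so on. After $k$ steps the remainder is orthogonal to $p$, so it vanishes by (13). We obtain a reducing partition with $p_i\le r_i$. For $s_i\in I_i$, orthogonality of the spaces $\mathcal M_{r_i}$ gives
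$$\Big\|\ell-\sum s_ie_i\Big\|\le\Big\|\ell-\sum s_ip_i\Big\|+\Big\|\sum s_i(p_i-e_i)\Big\|\le\delta\|\mathbf 1\|+2\|p-e\|.$$
Taking $M$ large and $\delta$ small proves Step 1.

*Step 2: comparison of the two sides.*

Apply Step 1 successively, inside each piece, to the pairs $(e,f')$, $(e',f)$, $(f,e')$ and $(f',e)$. The compressions split over the pieces by (11), and refinement only enlarges the spans. We obtain one reducing partition for which
$$U_ef',\qquad U_{e'}f,\qquad U_fe',\qquad U_{f'}e$$
are within $\epsilon$ of the spans of $\{e_i\}$, $\{r_i-e_i\}$, $\{f_i\}$ and $\{r_i-f_i\}$, respectively.

Discard the zero pieces and project each vector orthogonally onto its span. All four projections in piece $i$ have trace $\tau(r_i)/2$. The $i$-th coefficient is therefore the same in all four cases, namely
$$\lambda_i=1-2\langle e_i,f_i\rangle/\tau(r_i).$$
Both sides of (12) are thus within $2\epsilon$ of $\sum\lambda_ir_i$. Let $\epsilon\to0$. □

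### 3.3 The Jordan product

**Theorem 1.** *Let $r$ be a nonzero projection in a pair space. The bounded vectors of $\mathcal M_r$, with*
$$y\circ z=\tfrac14\big((y+z)^2-(y-z)^2\big),\qquad\tau(y)=\langle y,r\rangle,$$
*form a tracial algebra with unit $r$. One has $\tau(y\circ z)=\langle y,z\rangle$, and the two functional calculi agree on continuous functions vanishing at zero.*

**Proof of Theorem 1.** On $\mathcal M_r$, define the positive semidefinite operators $T_e=\frac12(I+U_e-U_{e'})$. Since $2T_ef=e+f-U_ef'-U_{e'}f$, Lemma 7 gives $T_ef=T_fe$.

The projections span a dense subspace, and $\sum s_iT_{e_i}f=T_f\sum s_ie_i$. Hence $T_y=\sum s_iT_{e_i}$ depends only on $y=\sum s_ie_i$. If the $e_i$ form an orthogonal partition of $r$, then $\sum T_{e_i}=T_r=I$, and so $\|T_y\|\le\|y\|_\infty$.

Uniform approximation by step functions now defines a self-adjoint operator $T_y$ for every bounded $y$. It is characterized by $T_yf=T_fy$ for all projections $f$. Thus it is linear in $y$, and $T_yz=T_zy$ for bounded $y,z$.

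For $e=1_I(y)$, we have $T_e\chi(y)=(1_I\chi)(y)$. Hence $T_{\phi(y)}\chi(y)=(\phi\chi)(y)$ for bounded $\phi,\chi$. In particular $T_yy=y^2$, so $T_yz=y\circ z$ by polarization. The product is therefore bilinear, and $y^2\circ y^2=y\circ(y\circ y^2)$. Linearizing this identity gives
$$4T_{y^2}T_y=T_{y^3}+T_yT_{y^2}+2T_y^3.$$
Subtracting its adjoint yields $5(T_{y^2}T_y-T_yT_{y^2})=0$, which is the Jordan identity.

The norm identities for squares follow from the calculus and Lemma 2(a). That lemma also shows that a difference of positive vectors has $\|\cdot\|_\infty$ at most the larger of their norms. This gives $\|y\circ z\|_\infty\le1$ when $\|y\|_\infty,\|z\|_\infty\le1$. The norm is complete, since it dominates a multiple of the Hilbert norm and its balls are closed in $\mathcal H$.

Self-adjointness of the $T_y$ gives the trace identities. Finally, the two calculi agree on polynomials, and hence on continuous functions. □

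## 4 Exact stability conditions

### 4.1 A lossless S-procedure

**Theorem 2.** *For every matrix $H$ and every form $G$,*

$$\sup\{\gamma:\ G-\gamma x^\top x\in\mathcal C_H\}=\inf_{0\ne X\in\mathcal L_{\rm op}(H)}\frac{G(X)}{\|X\|^2}.\tag{14}$$

**Proof of Theorem 2.** Denote the left side by $\pi(G)$ and the right side by $\gamma_*$. Lemma 1 gives $\pi(G)\le\gamma_*$. We prove the reverse inequality.

*Step 1: separation.* If $\phi$ has Lipschitz constant $l$, then $l^2y^2-\phi[y]^2$ is a pair constraint. By induction on signals and polarization, every form $G'$ satisfies

$$\kappa\,x^\top x\pm G'\in\mathcal C_H\quad\text{for some }\kappa.\tag{15}$$

Thus $\pi$ is finite, superadditive and positively homogeneous. The Hahn–Banach theorem gives a linear functional $\Lambda\ge\pi$ on forms with $\Lambda(G)=\pi(G)$. It is nonnegative on $\mathcal C_H$, and $\Lambda(x^\top x)=1$.

Let $\mathcal K$ be the Hilbert space obtained from the signals with $\langle y,z\rangle=\Lambda(yz)$, by factoring out null vectors and completing. The constraints $l^2(y-z)^2-(\phi[y]-\phi[z])^2$ show that each $\phi\in\mathcal F$ induces a Lipschitz map on $\mathcal K$. By continuity, all global pair constraints hold for arbitrary $y,z\in\mathcal K$.

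The vector $\phi(y)$ is linear in $\phi$, since the negative square of an identically zero combination is a constraint. Composition is respected as well: if $\chi$ is $l$-Lipschitz, use $(\chi(t)-\chi(\phi(s)))^2\le l^2(t-\phi(s))^2$ with $z=\phi(y)$.

*Step 2: the parts at zero and at infinity.* The functions $\phi(t)/t$, with $\phi\in\mathcal F$, form a dense unital subalgebra of $C(\mathbb R\cup\{\infty\})$. The one-argument constraints and the Riesz representation theorem give a finite measure $\omega_y$ on $\mathbb R\cup\{\infty\}$ with
$$\langle\phi(y),\chi(y)\rangle=\int\frac{\phi(t)}t\,\frac{\chi(t)}t\,d\omega_y.$$
By dominated convergence, the limits
$$y^0=\lim_{k\to\infty}\mathrm{sat}_{1/k}(y),\quad \tilde y=\lim_{k\to\infty}(\mathrm{sat}_k-\mathrm{sat}_{1/k})(y),\quad y^\infty=\lim_{k\to\infty}(y-\mathrm{sat}_k(y))$$
exist, and their sum is $y$. Dominated convergence and the composition rule also give

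$$\phi(y)=\phi_0\,y^0+\phi(\tilde y)+\phi_\infty\,y^\infty.\tag{16}$$

If $\phi$ is bounded, and $\chi$ is $l$-Lipschitz and vanishes on $[-R,R]$, then $|\phi(s)\chi(t)|\le(l/R)\sup|\phi|\,t^2$. Hence
$$|\langle\phi(y),\chi(z)\rangle|\le(l/R)\sup|\phi|\,\|z\|^2.$$
It follows that $y^0$ is orthogonal to $\chi(z)$ whenever $\chi$ vanishes near zero. It also follows that $z^\infty$ is orthogonal to $\phi(y)$ whenever $\phi$ is bounded.

The three kinds of vectors are therefore mutually orthogonal, and they form an orthogonal decomposition $\mathcal K=\mathcal K^0\oplus\mathcal H\oplus\mathcal K^\infty$. The vector $\phi(\tilde y)$ lies in $\mathcal H$, being a limit of bounded functions of $y$ that vanish near zero.

*Step 3: $\mathcal H$ is a pair space.* For $y\in\mathcal H$, the measure $\omega_y$ has no mass at $0$ or $\infty$. Put $\mu_y=t^{-2}\omega_y$ and extend the calculus isometrically to $L^2(\mu_y)$.

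For Lipschitz functions compactly supported away from zero, the pair constraints show that $\phi(s)\chi(t)\mapsto\langle\phi(y),\chi(z)\rangle$ defines a positive functional on the span of such products. It is integration against a measure on $(\mathbb R\setminus\{0\})^2$.

For $\phi\ge0$ and $\chi\le1$, the inequality $\phi(s)\chi(t)\le s\cdot(\phi(s)/s)$ gives $\langle\phi(y),\chi(z)\rangle\le\int\phi\,d\mu_y$. The marginals are thus dominated by $\mu_y$ and $\mu_z$. Placing the missing masses on the coordinate axes defines $\mu_{y,z}$. The formula in Definition 2 extends to $L^2$ functions by continuity.

*Step 4: evaluation of $G$.* By (16) and induction on signals,

$$\Lambda(G)=G_0(x^0)+G(\tilde x)+G_\infty(x^\infty),\tag{17}$$

where products are read as inner products. Here $G_0(v)$ and $G_\infty(v)$ are the quadratic forms on $\mathbb R^n$ given by the limits of $G(\lambda v)/\lambda^2$ as $\lambda\to0$ and $\lambda\to\infty$.

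Since $\mathbb R$ is a tracial algebra, $G_0(v)\ge\gamma_*\|v\|^2$ for all $v$, and $G_\infty(v)\ge\gamma_*\|v\|^2$ for $v\in\ker H$. The form $-\mathrm{dz}[H_{i,:}x]^2$ belongs to $\mathcal C_H$, so $\mathrm{dz}(H_{i,:}x)=0$ in $\mathcal K$. By (16), $Hx^\infty=0$ and $\|H_{i,:}\tilde x\|_\infty\le1$. Expansion in an orthonormal basis now bounds the outer terms of (17) below by $\gamma_*\|x^0\|^2$ and $\gamma_*\|x^\infty\|^2$.

For the middle term, approximate each $\tilde x_i$ by a step function $\xi_i$ of it. By Lemma 5, all the $\xi_i$ lie in some $\mathcal M_r$. Let $P$ be the projector onto $\mathcal M_r$, applied entrywise, and let $H^\dagger$ be the pseudoinverse of $H$. Set
$$X=(I-H^\dagger H)\xi+H^\dagger P H\tilde x.$$
Its entries are bounded vectors of $\mathcal M_r$, and $HX=PH\tilde x$. By Theorem 1, either $X=0$ or $X\in\mathcal L_{\rm op}(H)$. Hence $G(X)\ge\gamma_*\|X\|^2$.

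Since $\|P\tilde x-\tilde x\|\le\|\xi-\tilde x\|$, we have $X\to\tilde x$ as $\xi\to\tilde x$. Signals are Lipschitz on $\mathcal H^n$, so $G(\tilde x)\ge\gamma_*\|\tilde x\|^2$. Adding the three bounds gives $\pi(G)\ge\gamma_*\Lambda(x^\top x)=\gamma_*$. □

### 4.2 Global exponential stability

**Theorem 3.** *For system (1) under Assumption 1, the following are equivalent.*

*(i) There are a form $V$ and $\rho\in(0,1)$ such that $V-x^\top x$ and $\rho^2V-V^+$ have global pair certificates.*

*(ii) There are $c\ge1$ and $\rho_0\in(0,1)$ such that $\|F^k(X)\|\le c\rho_0^k\|X\|$ for every tracial algebra $\mathcal A$, every $X\in\mathcal A^n$ and every $k\ge0$.*

*The infima of the admissible $\rho$ and $\rho_0$ coincide.*

**Proof of Theorem 3.** Assume (i). Lemma 1 and (15) give $\|X\|^2\le V(X)\le\kappa\|X\|^2$ and $V(F(X))\le\rho^2V(X)$. Hence (ii) holds with $\rho_0=\rho$.

Assume (ii), and let $\rho\in(\rho_0,1)$. Choose $N$ with $c(\rho_0/\rho)^N<1$, and put
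$$V=\sum_{k=0}^{N-1}\rho^{-2k}x(k)^\top x(k).$$
Then $V-x^\top x$ is a sum of squares, and
$$\rho^2V-V^+=\rho^2\big(x^\top x-\rho^{-2N}x(N)^\top x(N)\big).$$
For this form the right side of (14) is positive. By Theorem 2, it has a pair certificate. □

### 4.3 Regional stability

**Theorem 4.** *Consider system (1) under Assumption 1, and fix $H$.*

*(a) Let $S\succ0$ and $V=x^\top S^{-1}x$. Then $V-V^+-\epsilon x^\top x\in\mathcal C_H$ for some $\epsilon>0$ if and only if, for some $\epsilon'>0$,*
$$V(F(X))\le V(X)-\epsilon'\|X\|^2\qquad\text{for all }X\in\mathcal L_{\rm op}(H).$$
*If this holds and $\mathcal E(S)\subseteq\mathcal L(H)$, then $\mathcal E(S)$ is invariant and lies in the basin of attraction of the origin.*

*(b) For every $N\ge1$,*
$$\inf\{\gamma:\ \gamma x^\top x-x(N)^\top x(N)\in\mathcal C_H\}=\sup_{0\ne X\in\mathcal L_{\rm op}(H)}\frac{\|F^N(X)\|^2}{\|X\|^2}.$$
*If $\mathcal L(H)$ is bounded and this supremum tends to zero as $N\to\infty$, a single pair certificate proves that all of $\mathcal L(H)$ lies in the basin of attraction.*

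**Proof of Theorem 4.** Apply Theorem 2 with $G=V-V^+$ and with $G=-x(N)^\top x(N)$. The last assertion of (a) is Lyapunov's theorem.

For the last assertion of (b), let $\mathcal L(H)$ lie between the centered balls of radii $R_1$ and $R_2$. For large $N$ there is a certificate with $\gamma<(R_1/R_2)^2$. It shows that $F^N$ maps $\mathcal L(H)$ into itself and reduces the norm by a fixed factor. □

Theorem 4 turns operator estimates into certificates. For instance, pair constraints can exploit cancellations that involve arbitrarily many neurons.

**Corollary 1.** *Under Assumption 1, let $A$ be Schur and $R>0$. Suppose that each $\sigma_i$ equals its Taylor series at zero on a neighborhood of $\{|t|\le R\|C_{i,:}\|_1\}$. Write $F(x)=Ax+\sum_{|\alpha|\ge2}F_\alpha x^\alpha$ and $\kappa=\sum_{|\alpha|\ge2}\|F_\alpha\|R^{|\alpha|-1}$. If*
$$\kappa\max_{|z|=1}\|(zI-A)^{-1}\|<1,$$
*then the certificate of Theorem 4(a) exists for $H=I/R$ and some $S\succ0$.*

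**Proof of Corollary 1.** In a tracial algebra, multiplication by $a$ is symmetric, and (2) gives $|\tau(a\circ b^2)|\le\|a\|_\infty\|b\|^2$. Hence $\|a\circ b\|\le\|a\|_\infty\|b\|$.

Let $X^\alpha$ be the average of $X_{i_1}\circ(X_{i_2}\circ(\cdots\circ X_{i_k}))$ over all orderings of the factors of $x^\alpha$. On $\mathcal L_{\rm op}(I/R)$, expansion of each neuron gives $F(X)-AX=\sum F_\alpha X^\alpha$, with $\|X^\alpha\|\le R^{|\alpha|-1}\|X\|$. Thus $\|F(X)-AX\|\le\kappa\|X\|$.

The bounded real lemma gives $S\succ0$ and $\epsilon'>0$ with
$$V(Ax+d)-V(x)\le\|d\|^2-(\kappa^2+\epsilon')\|x\|^2.$$
This quadratic inequality also holds for vectors with entries in any inner product space. Take $d=F(X)-AX$ and apply Theorem 4(a). □

**Remark 1.** Theorems 3 and 4 apply to every gain $K$, so they also describe which gains can be certified in control design. Lemma 1 holds for arbitrary continuous auxiliary functions. Allowing such functions in the certificate therefore cannot improve (14).

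**Remark 2.** The certificates are finite, but the proof gives no bound on their size. Constraints with three or more arguments and branching procedures lie outside Definition 1. A trajectory of matrices can rule out a certificate, but we do not claim that testing matrix algebras alone establishes one.

## 5 Examples

### 5.1 Operator stability is strictly stronger

**Proposition 1.** *For every scalar sigmoid $\sigma$ satisfying Assumption 1, there are a two-state network (1) with this activation, a number $\rho<1$ and a radius $s_*>0$ with the following properties. First, $\|F(x)\|\le\rho\|x\|$ on $\mathbb R^2$. Second, if $\mathcal L(H)$ contains the centered disc of radius $s_*$, then $V-V^+-\epsilon x^\top x\notin\mathcal C_H$ for every form $V$ and every $\epsilon>0$.*

**Proof of Proposition 1.** Let $\sigma_o$ be the odd part of $\sigma$, and let $\phi(s)=\beta(\sigma_o(s)-\sigma_o(2s)/2)$ with $\beta\neq0$. The ratio $\phi(s)/s$ tends to zero at $0$ and at $\infty$. It is not identically zero, because $\sigma_o(s)/s$ has different limits there.

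Choose $\beta$ and $s_*$ so that $|\phi(s)|\le|s|$ and $\phi(s_*)=s_*$. The set of $s>0$ with $|\phi(s)|=s$ lies in an interval $[s_1,s_2]\subset(0,\infty)$. Choose $m\ge2$ with $2\sin(\pi/2m)<s_1/s_2$, and set
$$c_j=\big(\cos(\pi j/m),\sin(\pi j/m)\big)^\top,\qquad F(x)=\frac2m\sum_{j=1}^mc_j\,\phi(c_j^\top x).$$

Since $\frac2m\sum c_jc_j^\top=I$, we have $\|F(x)\|^2\le\frac2m\sum\phi(c_j^\top x)^2\le\|x\|^2$. Equality requires every nonzero $|c_j^\top x|$ to lie in $[s_1,s_2]$. For $x\ne0$, one of these numbers is at least $\|x\|\cos(\pi/2m)$, and one lies in $(0,\|x\|\sin(\pi/m)]$. The choice of $m$ thus excludes equality. The ratio $\|F(x)\|/\|x\|$ tends to zero at the origin and at infinity, so its supremum is below one.

Now take
$$X_1=s_*\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad X_2=s_*\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
For every $c\in\mathbb R^2$, the matrix $c^\top X$ has eigenvalues $\pm s_*\|c\|$. Hence $X\in\mathcal L_{\rm op}(H)$ and $\phi(c_j^\top X)=c_j^\top X$. It follows that $F(X)=X$, and Lemma 1 excludes the certificate. □

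These are the matrices that appear in the quantum violation of the inequality of Clauser et al. (1969).

### 5.2 Auxiliary neurons can recover the true order of the basin

Let
$$g(s,t)=\sum_{j=0}^5(-1)^{5-j}\binom5j\tanh(s+jt),\qquad F(x)=\beta\begin{bmatrix}g(x_2,x_1)\\ g(x_1,x_2)\end{bmatrix},$$
with $\beta$ large. The fifth difference removes all terms of degree below five. Thus $A=0$ and $F_i(x)=\beta(16x_i^5+O(\|x\|^7))$.

After the scaling $x=\beta^{-1/4}\xi$, the limit map has the nondegenerate fixed point $(1/2,0)$. A centered disc in the basin therefore has radius at most $(1/2+o(1))\beta^{-1/4}$.

In Corollary 1, $\kappa=\beta(32R^4+O(R^6))$. Since $A=0$, the matrix $S$ can be a multiple of the identity. For large $\beta$, a pair certificate therefore exists for the disc of radius $0.42\,\beta^{-1/4}$.

By comparison, the sector-narrowing LMI of La Bella et al. (2024) proves stability for every constant slope in the sector assigned to each $q_i$. For the neuron with input $x_1+5x_2$, this forces a sector width below $1/(5\beta)$. The ratio $q_i(t)/t$ increases with $|t|$ and behaves as $t^2/3$ near zero. The resulting ellipsoid thus has inradius $O(\beta^{-1/2})$.

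## 6 Conclusions

For discrete-time sigmoidal RNNs, two-argument constraints with auxiliary neurons certify exactly the strict inequalities that hold uniformly for the operator-valued network. This gives necessary and sufficient conditions for global Lyapunov certificates, and for regional decrease and gain certificates on symmetric polyhedra.

The conservatism of such an LMI therefore has two sources. One is an incomplete choice of neurons and constraints, and it can be made arbitrarily small. The other comes from noncommuting states, and no pair constraint removes it. Bounding the number of auxiliary neurons, and selecting them efficiently, remain open problems.

## References

Alfsen, E. M. and Shultz, F. W. (1976). *Non-commutative spectral theory for affine function spaces on convex sets*. Memoirs of the AMS, no. 172.

Barnum, H. and Hilgert, J. (2019). Strongly symmetric spectral convex bodies are Jordan algebra state spaces. arXiv:1904.03753.

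Bellissard, J. and Iochum, B. (1978). Homogeneous self dual cones versus Jordan algebras. The theory revisited. *Annales de l'Institut Fourier* 28(1).

Clauser, J. F., Horne, M. A., Shimony, A. and Holt, R. A. (1969). Proposed experiment to test local hidden-variable theories. *Physical Review Letters* 23(15).

Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.

Gomes da Silva, J. M. and Tarbouriech, S. (2005). Antiwindup design with guaranteed regions of stability: an LMI-based approach. *IEEE Transactions on Automatic Control* 50(1).

Halmos, P. R. (1969). Two subspaces. *Transactions of the AMS* 144.

Hanche-Olsen, H. and Størmer, E. (1984). *Jordan Operator Algebras*. Pitman.

Kharitenko, A. (2026). Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails. arXiv:2607.23599.

Kharitenko, A. and Scherer, C. W. (2024). On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Transactions on Automatic Control* 69(7).

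Klep, I. and Schweighofer, M. (2008). Connes' embedding conjecture and sums of hermitian squares. *Advances in Mathematics* 217(4).

La Bella, A., Farina, M., D'Amico, W. and Zaccarian, L. (2024). Regional stability conditions for recurrent neural network-based control systems. arXiv:2409.15792.

Mao, Y., Zhang, Y. and Vechev, M. (2024). Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.

Ravasio, D., La Bella, A., Farina, M. and Ballarino, A. (2025). Recurrent neural network-based robust control systems with regional properties and application to MPC design. arXiv:2506.20334.

Vahedi Noori, S., Hu, B., Dullerud, G. and Seiler, P. (2024). A complete set of quadratic constraints for repeated ReLU and generalizations. arXiv:2407.06888.

Yin, H., Seiler, P. and Arcak, M. (2022). Stability analysis using quadratic constraints for systems with neural network controllers. *IEEE Transactions on Automatic Control* 67(4).

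Zames, G. and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control* 6(1).
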